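# The exponential cost of spatial undersampling for the heat flow in spline spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamical sampling of the one-dimensional heat flow when the initial state lies in a shift-invariant space. Consider cardinal splines of any order $r\ge2$, sensors of density at most $1/m$ on the grid $\frac12\mathbb Z$, and at most $m^2$ freely chosen time levels. We prove that the least possible noise amplification is $\exp((\pi/2+o(1))m)$. The lower bound holds for every even, continuous, compactly supported Riesz generator. For splines it is attained by the sampling sites of Aldroubi, Davis and Krishtal, read at $O(m\log m)$ suitable times. For splines and such times, translating the sensor lattice off the grid makes their extra samples unnecessary. If the extra samples are kept, the translation lowers the exponent from $\pi/2$ to at most $5\pi/14$.

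## 1. Introduction.

A spline can be recovered from one sample per knot. More precisely, let
$$V(\phi)=\Big\{\sum_{k\in\mathbb Z}c_k\phi(\cdot-k):\ c\in\ell^2(\mathbb Z)\Big\},$$
and let $B_r$, $r\ge2$, be the $r$-fold convolution power of $\chi_{[-1/2,1/2]}$. By a theorem of Schoenberg [13],
$$\sum_kB_r(k)e^{-ik\vartheta}>0,\qquad\vartheta\in\mathbb R,\tag{1.1}$$
so every $f\in V(B_r)$ is stably determined by $f|_{\mathbb Z}$.

Suppose now that $f$ is the initial temperature of a rod, and that we can afford only one thermometer for every $m$ knots. We may compensate by reading the thermometers repeatedly as the temperature evolves:
$$f_t=G_t*f,\qquad G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t},\qquad f_0=f.$$
Sensors at $X\subset\mathbb R$, time levels $t_1,\dots,t_N\ge0$, and extra initial samples at $E\subset\mathbb R$ define
$$\mathbf Af=(f_{t_1}|_X,\dots,f_{t_N}|_X,\ f|_E),\qquad \|\mathbf A^\dagger\|=\sup_{0\ne f\in V(\phi)}\frac{\|f\|_{L^2}}{\|\mathbf Af\|_{\ell^2}}.$$
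The number $\|\mathbf A^\dagger\|$ is the factor by which the best left inverse amplifies noise. It is infinite when stable recovery is impossible.

**The stability problem.** If $X$ has density $1/m$ and $E$ is sparse, how small can $\|\mathbf A^\dagger\|$ be made by choosing the locations and times?

Lu and Vetterli [7] proposed trading spatial for temporal samples of a diffusion. Aldroubi, Davis and Krishtal [2] showed that, for symmetric kernels, sensors on $m\mathbb Z$ have blind spots, and they removed these with a periodic set of extra samples. Their estimates of $\|\mathbf A^\dagger\|$ concern $\ell^2(\mathbb Z)$. For shift-invariant spaces, [1] and [2, Section 2.1] give conditions for solvability. As observed there, the evolution need not preserve $V(\phi)$, so the problem need not reduce to Vandermonde matrices. Splines under the heat flow are a basic example of this.

For bandlimited signals, Aldroubi et al. [3] proved that conditioning on a lattice deteriorates at least like $\exp(cm/\log m)$, and bounded the gaps of an irregular sensor set linearly in the ratio of the frame bounds. Related bounds in $\ell^2(\mathbb Z)$ appear in [6]. Ulanovskii and Zlotnikov [14] characterized the sets that are stable for all bandwidths; no translate of a lattice is among them. For finite-dimensional systems, exponential lower bounds follow from the location of the eigenvalues [11, 12]. We know of no earlier determination of the exponential rate for splines.

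Say that a family of schemes has *rate* $\kappa$ if $\|\mathbf A^\dagger\|=e^{(\kappa+o(1))m}$. In the following summary, $N$ grows at most polynomially in $m$.

1. Let the generator be even, continuous and compactly supported, with Riesz shifts, and let the density of $E$ tend to zero. The rate is at least $\pi/2$ if $X\subset\frac12\mathbb Z$, and at least $\pi/4$ without this restriction.
2. For splines, the sites of [2, Theorem 2.5] have rate $\pi/2$ when read at $O(m\log m)$ suitable times. Here the extra samples have period $mn$, with $n\ge3$ odd and polynomially bounded.
3. For splines and such times, the lattice $s+m\mathbb Z$ with fixed $s\notin\frac12\mathbb Z$ is stable without extra samples, and has rate $\pi/2$. With the extra samples of item 2, its rate is at most $5\pi/14$.

Thus a fixed displacement of the sensors, however small, replaces growth like $4.81^m$ by growth slower than $3.08^m$. No rearrangement on the grid does this. We do not determine the optimal rate off the grid.

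Several ideas in the proofs come from elsewhere. Contours along a square appear in the theory of reachable states of the heat equation [5, 9]. Our use of mirror images was suggested by transmutation between wave and heat equations [10]. Lower bounds on short arcs for polynomials with coefficients $0,\pm1$ go back to Borwein and Erdélyi [4].

### 1.1. Organization

Section 2 contains the lower bounds, first for arbitrary sensor sets and then for lattices. Section 3 contains the upper bounds for splines. In each section the proofs follow the statements in a separate subsection.

## 2. Lower bounds in shift-invariant spaces.

We call $\phi$ *admissible* if it is even, continuous and compactly supported, and its integer shifts form a Riesz basis of $V(\phi)$. Every $B_r$ with $r\ge2$ is admissible.

Throughout, $m\ge2$ is an integer, and each of $X$ and $E$ has at most two points in any interval $[x,x+1)$. We write
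$$d(X)=\limsup_{T\to\infty}\frac{\#(X\cap[-T,T])}{2T}.$$
In this section $K$ denotes positive constants that depend only on $\phi$.

**Theorem 2.1.** *Let $\phi$ be admissible, $d(X)\le1/m$, and $d(E)\le\varepsilon\le1$. For any time levels $t_1,\dots,t_N\ge0$,*
$$\|\mathbf A^\dagger\|\ge N^{-1/2}\exp\big(\kappa m-K\varepsilon^{1/4}m-Km^{1/3}\log m\big),$$
*where $\kappa=\pi/2$ if $X\subset\frac12\mathbb Z$, and $\kappa=\pi/4$ otherwise.*

*Remark 2.1.* No periodicity is assumed. The factor $N^{-1/2}$ is unavoidable, since repeated readings at nearly equal times average the noise.

### 2.1. Sensors on a lattice

Let $\mathbf A_s$ denote the operator with $X=s+m\mathbb Z$ and $E=\emptyset$. Let $\mathbf A_{s,n}$ have the same sensors and the extra samples
$$E_n=mn\mathbb Z-\{0,1,\dots,m-1\},\qquad d(E_n)=1/n.$$
The sites of $\mathbf A_{0,n}$ are those of [2, Theorems 2.5 and 3.1].

**Proposition 2.2.** *Let $\phi$ be admissible, $s\in\mathbb R$ and $n\ge3$. For any $N$ time levels, both $\|\mathbf A_{0,n}^\dagger\|$ and $\|\mathbf A_s^\dagger\|$ are at least $N^{-1/2}m^{-K}e^{\pi m/2}$. If $2s\in\mathbb Z$, then $\|\mathbf A_s^\dagger\|=\infty$.*

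The last assertion is the symmetry obstruction noted in [2].

### 2.2. Proofs for Section 2

For every $y$ we have $\|f(\cdot-y)|_X\|\le K\|f\|_2$, and likewise for $E$. Averaging against $G_t$ gives
$$\|\mathbf A^\dagger\|\ge\|\mathbf A\|^{-1}\ge(K\sqrt N)^{-1}.\tag{2.1}$$

Fix an integer $\rho$ with $\operatorname{supp}\phi\subset[1-\rho,\rho-1]$, and define the measures
$$\mu_\pi=\sum_k(-1)^k\delta_k,\qquad\mu_{2\pi}=\sum_k\delta_k-dx.$$
The following wave packets stay small outside an interval at all times.

**Lemma 2.3.** *Let $\theta\in\{\pi,2\pi\}$, $R\ge1$, $\alpha=\theta/(2R)$, $g(x)=e^{-\alpha(x-x_0)^2}$, and $\psi=\phi*(g\mu_\theta)$. Suppose that $Z$ has at most two points in any $[x,x+1)$ and $\operatorname{dist}(x_0,Z)\ge R+\rho$. Then*
$$\sum_{x\in Z}|\psi_t(x)|\le K\sqrt R\,e^{-\theta R/2},\qquad t\ge0.$$

*Proof.* Put $\lambda=(1+4\alpha t)^{-1}$. Completing the square gives
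$$|G_t*(ge^{i\nu\cdot})(x)|=\sqrt\lambda\,\exp\big(-\lambda\alpha(x-x_0)^2-\lambda t\nu^2\big),\qquad\nu\in\mathbb R.\tag{2.2}$$
For $x\in Z$, put $y=|x-x_0|-\rho\ge R$. We claim that
$$|\psi_t(x)|\le K\sqrt\lambda\,\exp(-\lambda\alpha y^2-\lambda t\theta^2).$$
By Poisson summation, $\mu_\theta$ is the sum of $e^{il\theta x}$ over a set of nonzero integers $l$. For $t\ge1$ we have $\lambda t\ge(1+4\pi)^{-1}$, and the claim follows by summing (2.2). For $t\le1$ we use $|\psi|\le K\chi_{[-\rho,\rho]}*g$, formula (2.2) with $\nu=0$, and $\lambda t\theta^2\le4\pi^2$.

The choice of $\alpha$ gives $\lambda t\theta^2=(1-\lambda)\theta R/2$ and $\alpha y^2\ge\theta R/2+\alpha(y-R)^2$. Hence
$$|\psi_t(x)|\le Ke^{-\theta R/2}\sqrt\lambda\,e^{-\lambda\alpha(y-R)^2}.$$
Summing over $Z$ proves the lemma. $\square$

*Proof of Theorem 2.1.* Let $\delta=\max\{\varepsilon^{1/8},m^{-1/3}\}$. By (2.1), we may assume that $\delta$ is smaller than any given constant depending on $\phi$. Set
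$$q=\lceil\delta^2m\rceil,\qquad L=\lceil4m^2/q\rceil,\qquad J=\lfloor14\delta^4m\rfloor.$$
Put $\ell=m-q$ if $X\subset\frac12\mathbb Z$, and $\ell=(m-q)/2$ otherwise. For $k\in\mathbb Z$ let $I_k=[k-m,k+L+m)$.

*Step 1: mirror images.* We find $k_0$ and a nonzero sequence $\gamma:\mathbb Z\to\{0,\pm1\}$, supported in $[k_0,k_0+L)$, such that $\#(E\cap I_{k_0})\le J$ and
$$\sum_{|k-x|<\ell}\gamma_kF(x-k)=0\quad\text{for all }x\in X\text{ and all even }F.\tag{2.3}$$

Since $L+2m\le7m^2/q$, the upper mean over $k\in\mathbb Z$ of $\#(E\cap I_k)/(J+1)$ is at most $q/(2m)$.

Suppose that $X\subset\frac12\mathbb Z$. The upper mean of $\ell\,\#(X\cap I_k)/L$ is at most
$$(1-q/m)(1+2m/L)<1-q/(2m).$$
For some $k_0$ the two quantities therefore have sum less than $1$. Consider sequences supported in $[k_0,k_0+L)$ and the equations
$$\gamma_j=-\gamma_{2x-j},\qquad x\in X,\quad j\in\mathbb Z\cap[x,x+\ell).$$
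Each sensor contributes $\ell$ equations, which are trivial unless $x\in I_{k_0}$. There are fewer than $L$ nontrivial equations, so a nonzero real solution exists. Its sequence of signs is also a solution, and satisfies (2.3).

For other $X$, the upper mean of $\#(X\cap[k-\ell,k+\ell))$ is at most $1-q/m$. The same averaging gives $k_0$ with $\operatorname{dist}(k_0,X)\ge\ell$ and $\#(E\cap I_{k_0})\le J$. We let $\gamma$ be the unit sequence at $k_0$.

*Step 2: a signal with small samples.* Put $R=\ell-J-\rho$. Then $m/4\le R\le m$ and $\pi R/2\ge\kappa m-K\delta^2m$. Take the even packet of Lemma 2.3 with $\theta=\pi$ and $x_0=0$:
$$\psi=\sum_kb_k\phi(\cdot-k),\qquad b_k=(-1)^ke^{-\pi k^2/2R}.$$
Even sequences supported in $[-J,J]$ form a space of dimension $J+1$. Thus one of them, $p$, has $\|p\|_1=1$ and makes
$$f=\sum_k(p*\gamma)_k\,\psi(\cdot-k)$$
vanish on $E\cap I_{k_0}$.

The function $\Psi=\sum_jp_j\psi(\cdot-j)$ is even. By (2.3),
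$$f_t(x)=\sum_{|k-x|\ge\ell}\gamma_k\Psi_t(x-k),\qquad x\in X.$$
The same formula holds for $x\in E\setminus I_{k_0}$, since those points are at distance at least $m$ from $\operatorname{supp}\gamma$. Lemma 2.3 now gives
$$\|\mathbf Af\|\le K\sqrt N\,L\sqrt m\,e^{-\pi R/2}.\tag{2.4}$$

*Step 3: the size of the signal.* Let $P(\vartheta)=\sum_k(p*\gamma)_ke^{-ik\vartheta}$, so that $|P|\le L$. For a polynomial of degree $e$, the geometric mean of its modulus on the unit circle is at least the modulus of its leading coefficient. It is also at least $2^{-e}$ times the $\ell^1$ norm of its coefficients [8]. Applying these facts to $\gamma$ and $p$, respectively, we obtain
$$\frac1{2\pi}\int_0^{2\pi}\log\frac{|P|}{L}\,d\vartheta\ge-J\log4-\log L.$$
The integrand is nonpositive. Its mean on the arc $|\vartheta-\pi|\le\delta$ is therefore at least $-\pi\delta^{-1}(J\log4+\log L)$. On this arc, Poisson summation gives
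$$\sum_kb_ke^{-ik\vartheta}=\sqrt{2R}\sum_le^{-R(\vartheta-\pi-2\pi l)^2/2\pi}\ge e^{-\delta^2m}.$$
The Riesz property, Parseval's identity and Jensen's inequality yield
$$\|f\|_2\ge K^{-1}\|b*p*\gamma\|_2\ge\exp(-K\delta^2m-K\delta^{-1}\log m).$$
Since $\delta^2m\le\varepsilon^{1/4}m+m^{1/3}$ and $\delta^{-1}\le m^{1/3}$, comparison with (2.4) completes the proof. $\square$

For $|\omega|=1$, let $V_\omega$ be the space of functions $\sum_kc_k\phi(\cdot-k)$ with $c_{k+m}=\omega c_k$. Truncate the coefficients of a nonzero $f\in V_\omega$ to $L$ periods. Each $\phi_{t_j}$ decays rapidly, so the samples of the truncation on $s+m\mathbb Z$ have squared norm $L\sum_j|f_{t_j}(s)|^2+O(1)$. Letting $L\to\infty$ gives
$$\|\mathbf A_s^\dagger\|\ge\frac{\max_k|c_k|}{K\sqrt N\max_j|f_{t_j}(s)|}.\tag{2.5}$$

*Proof of Proposition 2.2.* If $2s\in\mathbb Z$, the coefficients $\sin(\pi(k-s)/m)$ define a nonzero element of $V_{-1}$ that is odd about $s$. The last assertion follows from (2.5). For the others we may assume, by (2.1), that $m$ is large.

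For $\mathbf A_{0,n}$, use Lemma 2.3 with $\theta=\pi$, $x_0=0$ and $R=m-1-\rho$. The signal $f=\psi(\cdot-m-1)-\psi(\cdot-m+1)$ is odd about the sensor at $m$, and all other sites are at distance at least $m$ from that sensor. Thus $\|\mathbf A_{0,n}f\|\le K\sqrt{Nm}\,e^{-\pi m/2}$. One coefficient of $f$ equals $1-e^{-2\pi/R}$, so $\|f\|_2\ge(Km)^{-1}$.

For $\mathbf A_s$, use Lemma 2.3 with $\theta=2\pi$, $x_0=s+m/2$ and $R=m/2-\rho$. The function
$$f=\sum_l(-1)^l(\psi+\phi*g)(\cdot-lm)$$
belongs to $V_{-1}$. Its coefficients are $\sum_l(-1)^lg(k-lm)$, and the one nearest to $x_0$ is at least $1/2$. The terms containing $\phi*g$ add up to a function that is odd about $s$. Hence $|f_t(s)|\le K\sqrt m\,e^{-\pi m/2}$, and (2.5) applies. $\square$

## 3. Stability in spline spaces

From now on $\phi=B_r$ with $r\ge2$, and constants depend only on $r$ and $s$. We call the levels $0=t_1<\dots<t_N$ *$\sigma$-fine* if
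$$t_{j+1}-t_j\le\sigma(1+t_j/m)\quad(j<N),\qquad t_N\ge m^3/\sigma.$$
Consecutive iterates of the fixed kernel $G_\sigma$ give such levels with $N=O(m^3)$. Most of them can be skipped: the rule $t_{j+1}=t_j+\sigma\lfloor1+t_j/m\rfloor$ gives $N=O(m\log m)$ for fixed $\sigma$.

**Theorem 3.1.** *There are $\sigma,K>0$, depending only on $r$, such that for all $\sigma$-fine levels and all odd $n$ with $3\le n\le e^m$,*
$$N^{-1/2}m^{-K}e^{\pi m/2}\le\|\mathbf A_{0,n}^\dagger\|\le n^{3/2}m^Ke^{\pi m/2}.$$

Moving the sensors off the grid improves this in either of two ways.

**Theorem 3.2.** *Let $2s\notin\mathbb Z$. There are $\sigma,K>0$, depending only on $r$ and $s$, such that for all $\sigma$-fine levels*
$$N^{-1/2}m^{-K}e^{\pi m/2}\le\|\mathbf A_s^\dagger\|\le m^Ke^{\pi m/2},$$
*and, for all odd $n$ with $3\le n\le e^m$,*
$$\|\mathbf A_{s,n}^\dagger\|\le n^{3/2}m^Ke^{5\pi m/14}.$$

Let $\mathcal K(m)$ be the infimum of $\|\mathbf A^\dagger\|$ over all schemes with $d(X)\le1/m$, $E=\emptyset$ and $N\le m^2$. Let $\mathcal K_{\rm grid}(m)$ be the same infimum restricted to $X\subset\frac12\mathbb Z$.

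**Corollary 3.3.** *For every spline order $r\ge2$,*
$$\lim_{m\to\infty}\frac{\log\mathcal K_{\rm grid}(m)}m=\frac\pi2,\qquad\frac\pi4\le\liminf_{m\to\infty}\frac{\log\mathcal K(m)}m\le\limsup_{m\to\infty}\frac{\log\mathcal K(m)}m\le\frac{5\pi}{14}.$$

*Remark 3.1.* The lower bounds apply in particular to the $m$ consecutive levels used in [2]. The upper bounds use more levels and a sufficiently small initial step. We do not claim that exactly $m$ levels attain these rates.

### 3.1. Proofs of Theorems

Fix a nonzero $f\in V_\omega$ with coefficients $c$, and put
$$M=\max_k|c_k|,\qquad h(t)=f_t(s),\qquad H=\sup_{t\ge0}|h(t)|,\qquad\Delta=|\operatorname{Im}\omega|.$$
Then $|f|\le M$, so $H\le M$. The main estimate is the following.

**Proposition 3.4.**

(a) *If $s=0$, then $\Delta M\le m^Ke^{\pi m/2}H$.*

(b) *If $2s\notin\mathbb Z$, then $M\le m^Ke^{\pi m/2}H$.*

(c) *If $2s\notin\mathbb Z$, then $\Delta M\le m^Ke^{5\pi m/14}H$.*

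#### 3.1.1. The Cauchy transform of the jumps

Until Section 3.1.4, we translate the sensor at $s$ to the origin and keep the name $f$. The knots become $Y=\tau+\mathbb Z$, where $\tau=r/2-s$, and
$$f^{(r)}=\sum_{y\in Y}w_y\delta_y,\qquad w_{y+m}=\omega w_y.$$
Up to indexing, $w$ is the $r$-th difference of $c$. Set $w_y=0$ off $Y$, and write
$$W=\max|w_y|,\qquad\eta=(-1)^r,\qquad Z=Y\cup(-Y).$$
The sensor sees only $u(x)=f(x)+f(-x)$:
$$h(t)=\int_0^\infty uG_t\,dx,\qquad u^{(r)}=\sum_{y\in Z}v_y\delta_y,\qquad v_y=w_y+\eta w_{-y}.$$

For nonreal $z$, define
$$C(z)=\eta\,r!\int_{\mathbb R}\frac{f(x)\,dx}{(z-x)^{r+1}},\qquad D(z)=C(z)-\eta C(-z).$$
By integration by parts, each B-spline contributes to $C$ a rational function with simple poles at its knots and decay of order $r+1$. Hence $C$ extends meromorphically, with residues $w_y$, and
$$|C(z)|\le KM/\min\{1,\operatorname{dist}(z,Y)\}.\tag{3.1}$$
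The residues of $D$ are the $v_y$. From the definition and $C(z+m)=\omega C(z)$ we get
$$D(-z)=-\eta D(z),\qquad D(z+m)+D(z-m)=(\omega+\bar\omega)D(z),\tag{3.2}$$
$$D(z-m)=\bar\omega D(z)-\eta(\omega-\bar\omega)C(-z).\tag{3.3}$$

Let $S(z)=\sin\pi(z-\tau)$ if $2s\in\mathbb Z$, and $S(z)=\cos2\pi\tau-\cos2\pi z$ otherwise. The zeros of $S$ are simple and form the set $Z$, on which $|S'|$ is constant.

**Lemma 3.5.** *For $0<\epsilon\le1$, we have $|z^rD(z)|\le K\epsilon^{-r-1}H$ on the double cone*
$$\Gamma_\epsilon=\{z:\ |\operatorname{Im}z|\ge(1+\epsilon)|\operatorname{Re}z|\}.$$

*Proof.* We have $D=F^{(r)}$, where $F(z)=\int_0^\infty u(x)\,2z(z^2-x^2)^{-1}dx$. If $\operatorname{Re}z^2<0$, then
$$\int_0^\infty G_t(x)e^{z^2/4t}t^{-3/2}dt=\frac2{\sqrt\pi\,(x^2-z^2)}.$$
Fubini's theorem gives
$$F(z)=-\sqrt\pi\,z\int_0^\infty h(t)e^{z^2/4t}t^{-3/2}dt,\qquad|F(z)|\le\frac{2\pi H|z|}{\sqrt{-\operatorname{Re}z^2}}.$$
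For $0\ne z\in\Gamma_\epsilon$, it follows that $|F|\le K\epsilon^{-1/2}H$ on the disc of radius $\epsilon|z|/8$ about $z$. Cauchy's estimate completes the proof. $\square$

**Lemma 3.6.** *We have $|u(x)|+|u'(x)|\le KHe^{4\pi x}$ for almost every $x>0$, and $|u^{(r-1)}(0+)|\le KH$.*

*Proof.* The function $z^rD(z)S(z)e^{-4\pi z}$ is entire. By (3.1), it grows at most polynomially in the sector $|\operatorname{Im}z|\le2\operatorname{Re}z$. Lemma 3.5 with $\epsilon=1$ bounds it by $KH$ on the boundary, and the Phragmén–Lindelöf principle gives the same bound inside. Thus $|v_y|\le KHe^{4\pi y}$ for positive $y\in Z$.

On $(0,\infty)$ write
$$u(x)=\sum_{j<r}p_jx^j+U(x),\qquad U(x)=\sum_{y>0}v_y\frac{(x-y)_+^{r-1}}{(r-1)!}.$$
Then $|U|+|U'|\le KHe^{4\pi x}$ almost everywhere. Consequently,
$$\sum_{j<r}p_jt^{j/2}\int_0^\infty x^jG_1\,dx=h(t)-\int_0^\infty UG_t\,dx$$
is bounded by $KH$ for $0<t\le1$. The left side is a polynomial in $\sqrt t$ of degree less than $r$, and the moments are positive. Hence $|p_j|\le KH$, which proves both assertions. $\square$

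**Lemma 3.7.** *We have $M\le m^K(W+H)$.*

*Proof.* Write $c_k=\sum_\vartheta\hat c_\vartheta e^{i\vartheta k}$, summing over the $m$ solutions $\vartheta\in(-\pi,\pi]$ of $e^{im\vartheta}=\omega$. Then $|1-e^{i\vartheta}|^r|\hat c_\vartheta|\le W$. So $|\hat c_\vartheta|\le m^KW$ whenever $|\vartheta|\ge1/(rm)$, which leaves at most one frequency. For it we use
$$h(0)=\sum_\vartheta\hat c_\vartheta\sum_ke^{i\vartheta k}B_r(s-k).$$
The numbers $B_r(s-k)$ are nonnegative, sum to $1$, and vanish for $|k-s|\ge r/2$. The inner sum therefore has modulus at most $1$, and at least $1/2$ if $|\vartheta|<1/(rm)$. This bounds the remaining coefficient. $\square$

#### 3.1.2. Proof of Proposition 3.4(a)

Here $Y=Z$ and $S(-z)=-\eta S(z)$. Fix $y\in Y\cap(0,m)$ and consider the entire function
$$\Psi(z)=z^{2r}(m^2-z^2)^r\,\frac{S(z)}{z^2-y^2}\,e^{\pi z^2/2m}.$$
It satisfies $\Psi(-z)=-\eta\Psi(z)$ and $|\Psi(y)|\ge1/K$. If $T$ is the triangle with vertices $m$ and $\pm i(m+1)$, then
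$$v_{y-m}\Psi(y)=\frac1{2\pi i}\oint_{\partial T}D(z-m)\Psi(z)\,dz.$$
For $z=a+ib\in T$ we have $0\le a\le m+1-|b|$, and therefore
$$\pi|b|+\frac\pi{2m}(a^2-b^2)\le\frac{\pi(m+1)^2}{2m}.$$
Since $|z\pm y|\ge1/3$ on $\partial T$, this gives
$$|\Psi(z)|\le K|z|^{2r}|m^2-z^2|^re^{\pi m/2},\qquad z\in\partial T.$$

On the slanted sides $z-m\in\Gamma_{1/m}$, so Lemma 3.5 applies. On the vertical side, substituting $z\mapsto-z$ and using (3.2) yields
$$\int D(z-m)\Psi(z)\,dz=\int D(z+m)\Psi(z)\,dz=\operatorname{Re}\omega\int D(z)\Psi(z)\,dz.$$
Lemma 3.5 applies to the last integral too. As $v_{-y}=\eta v_y$, we conclude that
$$|v_y|\le m^Ke^{\pi m/2}H,\qquad0<|y|<m.$$

The identity $\omega v_y-v_{y-m}=(\omega-\bar\omega)w_y$ now bounds $\Delta|w_y|$ for $0<y<m$. If $0\in Y$, then $r$ is even and $w_0=u^{(r-1)}(0+)$, which is bounded by Lemma 3.6. Thus $\Delta W\le m^Ke^{\pi m/2}H$, and Lemma 3.7 proves (a). $\square$

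#### 3.1.3. Proof of Proposition 3.4(b) and (c)

If $W\le H$, both assertions follow from Lemma 3.7. We may therefore assume that $M\le m^KW$.

Now $Y$ and $-Y$ are disjoint and contain no integers. Let $Q$ be the rhombus with vertices $0$, $m$ and $(m\pm i(m+1))/2$. Its boundary is at distance at least $1/K$ from $Z$. Its two left sides,
$$\Lambda=\{a(m\pm i(m+1)):\ 0\le a\le\tfrac12\},$$
lie in $\Gamma_{1/m}$. For $0\le\beta\le2\pi$, put
$$D^*(z)=\overline{D(m-\bar z)},\qquad\Phi(z)=(z(m-z))^{2r}e^{-\beta z(m-z)/m}.$$
The proof rests on the identity
$$\frac1{2\pi i}\oint_{\partial Q}DD^*S\Phi\,dz=-2\pi\eta(\omega-\bar\omega)\sin(2\pi\tau)\sum_{y\in Y\cap(0,m)}|w_y|^2\Phi(y).\tag{3.4}$$
Indeed, the residue at $y\in Z$ is $-v_y\overline{v_{m-y}}S'(y)\Phi(y)$. For $y\in Y$ we have
$$v_y=w_y,\qquad v_{m-y}=\eta\bar\omega w_y,\qquad S'(y)=-S'(m-y)=2\pi\sin2\pi\tau.$$
Adding the residues at $y$ and $m-y$ gives (3.4).

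There is no cancellation in the sum in (3.4), since $\Phi(y)\ge e^{-\beta m/4}/K$. The modulus of the integrand is invariant under $z\mapsto m-\bar z$, so it suffices to estimate it on $\Lambda$. There $\operatorname{Re}(z(m-z))\ge am^2$, whence
$$|S(z)e^{-\beta z(m-z)/m}|\le Ke^{(2\pi-\beta)am}.\tag{3.5}$$
Using Lemma 3.5 for the factor $D$, we obtain
$$\Delta M^2\le m^Ke^{\beta m/4}H\,\max_{z\in\Lambda}\Big(|z^rD^*(z)|\,e^{(2\pi-\beta)am}\Big).\tag{3.6}$$

*Proof of (b).* By (3.1)–(3.3) and Lemma 3.5,
$$|z^rD^*(z)|\le m^K(H+\Delta M),\qquad z\in\Lambda.\tag{3.7}$$
If $\Delta M>H$, insert this in (3.6) with $\beta=2\pi$ and divide by $\Delta M$. This gives (b).

If $\Delta M\le H$, Lemma 3.5 and (3.7) give $|(z(m-z))^{2r}D(z)|\le m^KH$ on all of $\partial Q$. With $\beta=2\pi$, (3.5) and its mirror image bound the entire function $DS\Phi$ by $m^KH$ on $\partial Q$, and hence in $Q$. Its value at $y\in Y\cap(0,m)$ is $w_yS'(y)\Phi(y)$. Thus $W\le m^Ke^{\pi m/2}H$, and (b) follows.

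*Proof of (c).* By (b), $H>0$. Write $H=e^{-\nu m}M$ with $\nu\ge0$. If $\nu>\pi$, then (b) forces $e^{\pi m/2}\le m^K$ and so implies (c). Assume that $\nu\le\pi$.

Let $\vartheta_0=\arctan(1+1/m)$. In the sector $0\le\arg(\zeta-i)\le\vartheta_0$ we have $|D|\le KM$ by (3.1). On its upper side, Lemma 3.5 gives $|D|\le m^KH$. By the two-constants theorem,
$$|D(\zeta)|\le m^KM\exp\Big(-\nu m\,\frac{\arg(\zeta-i)}{\vartheta_0}\Big).$$
Take $z=a(m+i(m+1))\in\Lambda$ with $a\ge1/(m+1)$. The point $\zeta=m-\bar z$ lies in the sector, and
$$\frac{\arg(\zeta-i)}{\vartheta_0}=\frac1{\vartheta_0}\arctan\Big(\frac a{1-a}-\frac1m\Big)\ge1-\frac4\pi\arctan(1-2a)-\frac Km\ge2a-\frac1{10}-\frac Km.$$
The last step holds because the maximum of $\frac4\pi\arctan p-p$ on $[0,1]$, attained at $p=\sqrt{4/\pi-1}$, is $0.090\ldots<1/10$. Therefore
$$|D^*(z)|\le m^KMe^{-\nu m(2a-1/10)}.$$
For $a<1/(m+1)$ this bound follows directly from (3.1). The lower side of $\Lambda$ is treated with the conjugate sector.

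Now choose $\beta=2\pi-2\nu$ in (3.6). The dependence on $a$ cancels, leaving
$$\Delta\le m^Ke^{(\pi-\nu)m/2}e^{-9\nu m/10}=m^Ke^{\pi m/2}(H/M)^{7/5}.$$
Raising this to the power $5/7$ and using $\Delta\le\Delta^{5/7}$ proves (c). $\square$

#### 3.1.4. Passage to finitely many time levels

**Lemma 3.8.** *For each $K_1>0$ there is $\sigma=\sigma(r,s,K_1)>0$ such that, if $M\le e^{K_1m}H$ and the levels are $\sigma$-fine, then $H\le2\max_j|h(t_j)|$.*

*Proof.* Constants here may depend on $K_1$. Since $h(t)=\int_0^\infty u(\sqrt t\,x)G_1(x)\,dx$, Lemma 3.6 gives
$$|h(t)-h(t')|\le KH\sqrt{|t-t'|},\qquad t,t'\in[0,2].$$

Let $t\ge1$. The function $h$ is holomorphic in the right half-plane, and $|G_\zeta|\le\sqrt3\,G_{3t/2}$ when $|\zeta-t|\le t/2$. Using Lemma 3.6 or $|u|\le2M$, whichever is better, we get $|h|\le He^{K\min(t,m)}$ on this disc. On its real diameter, $|h|\le H$.

The two-constants theorem in each half-disc now gives $|h(\zeta)|\le KH$ for $|\zeta-t|\le t/(4\min(t,m))$. Hence
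$$|h'(t)|\le KH\min(1,m/t),\qquad t\ge1.$$
For small $\sigma$, the oscillation of $h$ on each $[t_j,t_{j+1}]$ is thus at most $KH\sqrt\sigma\le H/2$.

It remains to consider $t\ge t_N$. Write $\omega=e^{2\pi i\xi}$ with $|\xi|\le1/2$. The Fourier expansion of $f$ gives
$$h(t)=\sum_la_le^{-4\pi^2(\xi+l)^2t/m^2},\qquad|a_l|\le M.$$
The term $l=0$ has nonincreasing modulus. For $t\ge t_N$, the other terms total at most $KMe^{-\pi^2m/\sigma}$, which is at most $H/4$ for small $\sigma$. So $|h(t)|\le|h(t_N)|+H/2$.

Altogether $H\le\max_j|h(t_j)|+H/2$. $\square$

#### 3.1.5. Proof of Theorems 3.1 and 3.2

The lower bounds are Proposition 2.2. For the upper bounds it suffices, by density, to consider $f\in V(B_r)$ with finitely supported coefficients $c$. Put
$$f^\xi=\sum_le^{-2\pi il\xi}f(\cdot+lm)\in V_{e^{2\pi i\xi}}.$$
Let $P(\xi)$ be the $\ell^2$ norm of one period of the coefficients of $f^\xi$, and let $R(\xi)^2=\sum_j|f^\xi_{t_j}(s)|^2$. By Parseval's identity,
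$$\int_0^1P^2\,d\xi=\|c\|_2^2\ge\|f\|_2^2,\qquad\int_0^1R^2\,d\xi=\|\mathbf A_sf\|^2.$$
If $2s\notin\mathbb Z$, Proposition 3.4(b) and Lemma 3.8 give $P\le m^Ke^{\pi m/2}R$ everywhere. Integration proves the upper bound for $\mathbf A_s$.

For $\mathbf A_{s,n}$, put $\kappa=\pi/2$ if $s=0$, and $\kappa=5\pi/14$ if $2s\notin\mathbb Z$. Parts (a) and (c) of Proposition 3.4, together with Lemma 3.8, give
$$P(\xi)\le nm^Ke^{\kappa m}R(\xi)\qquad\text{whenever }|\sin2\pi\xi|\ge1/n.\tag{3.8}$$
The assumption $n\le e^m$ makes $K_1$, and hence $\sigma$, independent of $m$ and $n$.

Fix $\xi$ and let $\xi_l=\xi+l/n$ for $0\le l<n$. As $n$ is odd, the points $2\xi_l$ are $1/n$-separated modulo $1$. So (3.8) applies to all $\xi_l$ except possibly one, say $\xi_{l_0}$. Following [2], we recover this component from the extra samples. Define
$$U(\xi)^2=\sum_{x=1-m}^0\Big|\frac1n\sum_lf^{\xi_l}(x)\Big|^2,\qquad\text{so that}\qquad\int_0^1U^2\,d\xi=\|f|_{E_n}\|^2.$$
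By (1.1), $P(\xi)$ is comparable to the $\ell^2$ norm of $f^\xi$ on any $m$ consecutive integers. Therefore
$$P(\xi_{l_0})\le KnU(\xi)+K\sum_{l\ne l_0}P(\xi_l).$$
The Cauchy–Schwarz inequality and (3.8) yield
$$\sum_lP(\xi_l)^2\le Kn^2U(\xi)^2+n^3m^Ke^{2\kappa m}\sum_lR(\xi_l)^2.$$
Integrating over $[0,1]$ and dividing by $n$, we obtain $\|f\|_2\le n^{3/2}m^Ke^{\kappa m}\|\mathbf A_{s,n}f\|$. $\square$

*Proof of Corollary 3.3.* The lower bounds follow from Theorem 2.1 with $\varepsilon=0$.

For the upper bounds, apply Theorem 3.1, or Theorem 3.2 with $s=1/4$, with spacing $m+1$ and the odd number $n=m(m+1)+1$. Choose $\sigma$-fine levels with $N=O(m\log m)$, so that $N\le m^2$ for large $m$. Turn every extra sampling site into a permanent sensor. The resulting sensor set has density at most $1/(m+1)+1/n<1/m$. Since $t_1=0$, its sampling operator satisfies $\|\mathbf A_{s,n}f\|\le\sqrt2\,\|\mathbf Af\|$, and the bounds follow. $\square$
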